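\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\real}{\operatorname{Re}}
\newcommand{\imag}{\operatorname{Im}}
\newcommand{\sign}{\operatorname{sgn}}

\title{\LARGE\bf An application of the Cayley--Hamilton theorem to counting switching points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dalin, Ovseevich, and Margaliot used Weyl's solution of the mean motion problem to show that, for a controllable single-input linear system with purely imaginary eigenvalues, the number of zeros of a generic switching function grows at least linearly with time. We derive this in a few lines from the Cayley--Hamilton theorem. If the eigenvalues are $\pm i\lambda_1,\dots,\pm i\lambda_d$, with every $\lambda_k>0$, then a sum of $2^d$ translates of the switching function vanishes identically. This forces a zero in every closed interval of length $\sum_k\pi/\lambda_k$. The proof needs no genericity or non-resonance condition, and it allows repeated eigenvalues. It is a matrix form of a half-period translation that Kozma and Oravecz used for trigonometric polynomials.
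\end{abstract}

\section{Introduction}
Let
\begin{equation}\label{eq:sys}
\dot x=Ax+bu,\qquad |u(t)|\le 1,
\end{equation}
be a linear system with a scalar input, where $A\in\R^{n\times n}$ and $b\in\R^n$. If $(A,b)$ is controllable then, by the maximum principle, a control that joins two distinct states in the least possible time equals $\sign(m(t))$ almost everywhere, where
\begin{equation}\label{eq:m}
m(t):=p^\top e^{-At}b
\end{equation}
for some $p\in\R^n\setminus\{0\}$. We call $m$ the switching function, and write $N(T)$ for the number of its zeros in $[0,T]$.

A real spectrum gives $N(T)\le n-1$ for all $T$ \cite[Theorem~6-8]{AF}. Dalin, Ovseevich, and Margaliot \cite[Theorem~1]{DOM} showed that a purely imaginary spectrum gives, for generic $p$ and $b$,
\begin{equation}\label{eq:goal}
N(T)\ge cT+o(T)\quad\text{for some } c>0.
\end{equation}
They bring $A$ to block-diagonal form, write $m$ as the real part of a sum of rotating vectors, and apply Weyl's theorem on the mean motion of such a sum~\cite{Weyl}. Dalin and Ovseevich~\cite{DO} gave another proof for simple eigenvalues, by estimating the $L_1$ norm of $m$ (we rely on the account of that work in~\cite{DOM2}). The mean motion approach is extended in~\cite{DOM2} to general spectra, under transversality and non-vanishing hypotheses on the dominant part of $m$.

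For simple eigenvalues, \eqref{eq:goal} also follows from oscillation theory. One may use the result of Haraux and Komornik on sums of periodic functions with zero mean~\cite{HK}, a compactness argument for almost periodic functions \cite[Theorem~2.1]{Haraux}, or the repeated integration that proves the Sturm--Hurwitz theorem (see, e.g.,~\cite{Katriel}). These arguments concern bounded functions, whereas a repeated eigenvalue typically makes $m$ unbounded.

The closest work to ours is that of Kozma and Oravecz \cite[Theorem~1]{KO}. They bound the gaps between the zeros of a periodic trigonometric polynomial by induction on its spectrum, removing one frequency at each step by adding a half-period translate. The idea of using this translation is theirs, and for simple eigenvalues their induction adapts to give the same gap bound as ours. Cancellation by half-period delays is also the basis of input shaping~\cite{Smith,SS}. Our step is to apply all the translations at once, and to $e^{-At}$ rather than to an expansion of $m$.

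This note contains the following:
\begin{itemize}
\item A proof of \eqref{eq:goal} from a single matrix identity, with no normal form, induction, estimate, or passage to a limit. For nonzero purely imaginary eigenvalues, simple or not, it gives $N(T)\ge cT-1$ for all $p$, $b$, and $T$, with an explicit $c$ that depends only on the spectrum.
\item Two supplements that this proof does not use. The first recovers the larger, $p$-dependent constant found in~\cite{DOM}, for generic $p$ and almost non-resonant frequencies. The second determines when \eqref{eq:goal} holds generically if zero is admitted as an eigenvalue.
\end{itemize}

Section~\ref{sec:pre} recalls the background, Section~\ref{sec:main} contains the theorem and its proof, and Section~\ref{sec:dis} concludes. The supplements are proved in the Appendix.

Throughout, $I$ is the identity matrix, $A^\top$ is the transpose of $A$, and $\real(z)$ [$\imag(z)$] is the real [imaginary] part of $z\in\C$. Eigenvalues are listed with their algebraic multiplicities. A property is generic if it holds on an open dense set of full measure.

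\section{Preliminaries}\label{sec:pre}
Only the first subsection is needed for Theorem~\ref{thm:main}.

\subsection{Functions of a matrix}
For an entire function $f$, the matrix $f(A)$ is defined by substituting $A$ in the power series of $f$, so $(fg)(A)=f(A)g(A)$. The Cayley--Hamilton theorem states that $\chi(A)=0$, where $\chi(s):=\det(sI-A)$.

\subsection{Controllability}\label{sub:con}
The function $m$ is analytic and solves the $n$th order equation $\chi(-d/dt)m=0$. If it vanishes on an open interval then $p^\top A^jb=0$ for all $j\ge0$, and for a controllable pair this means that $p=0$. Hence, for such a pair, $p\mapsto m$ is a linear bijection from $\R^n$ onto the real solutions of this equation.

\subsection{The mean motion constant}
Given $r_1,\dots,r_d>0$, let $V_k$ be the probability that $|\sum_{j\ne k}r_je^{i\phi_j}|\le r_k$, where the angles $\phi_j$ are independent and uniformly distributed. The constant obtained in~\cite{DOM} for
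\begin{equation}\label{eq:cos}
m(t)=\sum_{k=1}^d r_k\cos(\lambda_kt+\mu_k)
\end{equation}
is $c=|\Omega|/\pi$, where
\begin{equation}\label{eq:Omega}
\Omega:=\sum_{k=1}^d\lambda_kV_k .
\end{equation}
The frequencies are called \emph{almost non-resonant} if no $\ell\in\Z^d\setminus\{0\}$ satisfies both $\sum_k\ell_k\lambda_k=0$ and $\sum_k\ell_k=0$.

\section{Main result}\label{sec:main}

\begin{assumption}\label{ass}
We have $n=2d$, and $A$ has eigenvalues $\pm i\lambda_1,\dots,\pm i\lambda_d$, where $\lambda_1,\dots,\lambda_d$ are positive and need not be distinct.
\end{assumption}

This is the hypothesis of~\cite{DOM}, with ``purely imaginary'' understood to exclude zero. Some such exclusion is necessary, as the double integrator has $N(T)\le1$. Zero eigenvalues are dealt with in Proposition~\ref{prop:zero}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and put $L:=\sum_{k=1}^d\pi/\lambda_k$. For all $p,b\in\R^n$, the function $m$ in \eqref{eq:m} has a zero in every closed interval of length $L$, and
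\begin{equation}\label{eq:bound}
N(T)\ge \frac TL-1\quad\text{for all }T>0.
\end{equation}
In particular, \eqref{eq:goal} holds with $c=1/L$.
\end{theorem}

\begin{IEEEproof}
Let $\tau_k:=\pi/\lambda_k$. The function $1+e^{-\tau_ks}$ vanishes at $s=\pm i\lambda_k$, so it equals $s^2+\lambda_k^2$ times an entire function. Since $\prod_k(A^2+\lambda_k^2I)=0$ by the Cayley--Hamilton theorem,
\begin{equation}\label{eq:prod}
\prod_{k=1}^d\big(I+e^{-\tau_kA}\big)=0.
\end{equation}
Expand this product, and multiply by $p^\top e^{-At}$ on the left and by $b$ on the right, to get
\begin{equation}\label{eq:sum}
\sum_{S\subseteq\{1,\dots,d\}} m\Big(t+\sum_{k\in S}\tau_k\Big)=0\quad\text{for all }t\in\R.
\end{equation}
The terms are values of $m$ on $[t,t+L]$, and they cannot be all positive or all negative. Thus, $m$ has a zero in $[t,t+L]$. If $N(T)$ is finite, the zeros therefore cut $[0,T]$ into at most $N(T)+1$ intervals, each of length at most $L$. This proves~\eqref{eq:bound}.
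\end{IEEEproof}

\begin{example}
For two oscillators with a common input, \eqref{eq:sum} reads
\[
m(t)+m(t+\tau_1)+m(t+\tau_2)+m(t+\tau_1+\tau_2)=0,
\]
and Theorem~\ref{thm:main} gives
\[
N(T)\ge\frac{\lambda_1\lambda_2}{\pi(\lambda_1+\lambda_2)}\,T-1 .
\]
This includes the case $\lambda_1=\lambda_2$, in which $m$ may contain the term $t\cos(\lambda_1t)$.
\end{example}

\begin{remark}\label{rem:sign}
If $(A,b)$ is controllable and $p\ne0$ then \eqref{eq:bound} also holds for the number of sign changes. Indeed, suppose that $m\ge0$ [$m\le0$] on $[s,s+L+\varepsilon]$, with $\varepsilon>0$. Then \eqref{eq:sum} forces $m=0$ on $[s,s+\varepsilon]$, so $p=0$. As the bound is uniform in $p$, it follows that under Assumption~\ref{ass} every time-optimal control of duration $T$ for the controllable system~\eqref{eq:sys} switches at least $T/L-1$ times.
\end{remark}

\begin{remark}\label{rem:complex}
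Theorem~\ref{thm:main} and Remark~\ref{rem:sign} remain true, with the same $L$, if the eigenvalues are $\alpha_k\pm i\lambda_k$ with $\alpha_k\in\R$ and $\lambda_k>0$. One uses the factors $1+e^{\tau_k(\alpha_k-s)}$, which only inserts positive weights in \eqref{eq:sum}. On the other hand, if $(A,b)$ is controllable and $p^\top A=\alpha p^\top$ with $\alpha\in\R$ and $p\ne0$, then $m(t)=e^{-\alpha t}p^\top b$ never vanishes. The same spectral dichotomy governs controllability with positive controls~\cite{SY}.
\end{remark}

\begin{example}
For every $d$ there is a system for which the length $L$ cannot be reduced. Take a controllable pair with $\chi(s)=(s^2+1)^d$, so that $L=d\pi$. By Section~\ref{sub:con},
\[
m(t)=\sin(t)\prod_{j=1}^{d-1}(j\pi-t)
\]
is a switching function. It is non-negative on $[0,L]$ and vanishes only at multiples of $\pi$. For $0<\varepsilon<\pi$, the switching function $m(t)+m(t+\varepsilon)$ is thus positive on $[0,L-\varepsilon]$.
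\end{example}

The statement of \cite[Theorem~1]{DOM} asks only for some $c>0$, but its proof produces $c=\Omega/\pi$, which exceeds $1/L$ when $d>1$. This value can also be reached without quoting Weyl's mean motion theorem.

\begin{proposition}\label{prop:mean}
Let Assumption~\ref{ass} hold, with $(A,b)$ controllable and the $\lambda_k$ almost non-resonant. Then, for generic $p$, the function $m$ has the form \eqref{eq:cos}, and $N(T)\ge\Omega T/\pi+o(T)$ with $\Omega$ as in \eqref{eq:Omega}.
\end{proposition}

\begin{example}
Unlike Theorem~\ref{thm:main}, Proposition~\ref{prop:mean} needs a condition on resonances. The function
\begin{align*}
m(t)&=10\sin(t)+8\sin(2t)+3\sin(3t)\\
&=\sin(t)\big(7+16\cos(t)+12\cos^2(t)\big)
\end{align*}
has exactly two zeros per period, both simple, so $N(T)=T/\pi+O(1)$. However, $8+3>10$ implies that $V_1<1$, and since $\sum_kV_k=1$ (see Appendix~\ref{app:mean}) we get $\Omega>1$. Both facts persist under small changes of the amplitudes and phases.
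\end{example}

The last result covers the remaining spectra on the imaginary axis.

\begin{proposition}\label{prop:zero}
Let $(A,b)$ be controllable, with all the eigenvalues of $A$ on the imaginary axis. Suppose that zero is an eigenvalue of multiplicity $q_0\ge1$, and let $q$ be the largest multiplicity of a nonzero eigenvalue ($q:=0$ if there is none). If $q>q_0$ then \eqref{eq:goal} holds for all $p$ outside a proper subspace that depends only on $A$. If $q\le q_0$ then $N(T)$ is bounded for all $p$ in a non-empty open set.
\end{proposition}

\section{Discussion}\label{sec:dis}
Under Assumption~\ref{ass}, the linear growth of $N(T)$ has an algebraic cause: by \eqref{eq:prod}, finitely many values of $e^{-At}$ on $[0,L]$ add up to zero. Neither the amplitudes of the modes nor the arithmetic of their frequencies plays a role. These enter only when one asks for a better slope, as in Proposition~\ref{prop:mean}.

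We have shown that $L$ is the best gap bound when all the frequencies coincide, and we do not claim that the slope $1/L$ is optimal. It would be interesting to find the longest possible time between two switches for any prescribed spectrum. Kozma and Oravecz~\cite{KO} solve the corresponding problem for certain arithmetic progressions of frequencies.

\appendices
\section{Proof of Proposition~\ref{prop:mean}}\label{app:mean}
Step~1 below is Weyl's calculation~\cite{Weyl}. Averaging over a window of fixed length is a classical device in this subject (see~\cite{JT}).

Almost non-resonant frequencies are distinct. By Section~\ref{sub:con}, $m$ then has the form \eqref{eq:cos}, and $p\mapsto(r_ke^{i\mu_k})_{k=1}^d$ is a real-linear bijection onto $\C^d$. So for generic $p$ every $r_k$ is positive and
\begin{equation}\label{eq:gen}
\pm r_1\pm\dots\pm r_d\ne0\quad\text{for all choices of signs.}
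\end{equation}
Let $Z(\phi):=\sum_kr_ke^{i\phi_k}$ on the torus $(\R/2\pi\Z)^d$, and let $\E$ denote the mean over this torus. In vector notation, $m(t)=\real(Z(\mu+t\lambda))$.

\emph{Step 1: the mean angular velocity.} At a zero of $Z$, the partial derivatives $ir_ke^{i\phi_k}$ span $\C$ over $\R$, by \eqref{eq:gen}. Thus, $\real(Z)$ and $\imag(Z)$ are part of a coordinate system near each zero, and so $\E(1/|Z|)<\infty$. Where $Z\ne0$, the argument of $Z(\phi+t\lambda)$ has $t$-derivative $g(\phi+t\lambda)$, with
\[
g(\phi):=\sum_k\lambda_k\real\big(r_ke^{i\phi_k}/Z(\phi)\big).
\]
Fix $w:=\sum_{j\ne k}r_je^{i\phi_j}$. The mean of $r_ke^{i\phi_k}/Z$ over $\phi_k$ is
\[
\frac1{2\pi i}\oint_{|\zeta|=r_k}\frac{d\zeta}{\zeta+w}=
\begin{cases}1,&|w|<r_k,\\0,&|w|>r_k.\end{cases}
\]
The case $|w|=r_k$ has probability zero, because in that case $\int d\phi_k/|Z|=\infty$. Hence $\E(r_ke^{i\phi_k}/Z)=V_k$. This gives $\sum_kV_k=1$ and $\E g=\Omega$.

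\emph{Step 2: one window.} Fix $h>0$. Let $\nu(\phi)$ be the supremum of all $j$ such that $\real(Z(\phi+t\lambda))$ takes nonzero values of alternating signs at $j+1$ increasing times in $(0,h)$, and let it be zero if there is no such $j$. Put
\[
\nu_*(\phi):=\min_{\theta\in[0,2\pi]}\nu(\phi_1+\theta,\dots,\phi_d+\theta).
\]
Strict signs survive small perturbations, so $\nu$ is lower semicontinuous. By compactness, so is $\nu_*$.

For almost every $\phi$, Fubini's theorem gives $\int_0^hdt/|Z(\phi+t\lambda)|<\infty$, so the Lipschitz function $Z(\phi+t\lambda)$ has no zero in $[0,h]$. Its argument then changes by $\Delta:=\int_0^hg(\phi+t\lambda)\,dt$, and so passes through at least $\Delta/\pi-1$ consecutive multiples of $\pi$ during $(0,h)$. At these passages the real part alternates in sign. Adding $\theta$ to all the angles does not affect $\Delta$, so $\nu_*(\phi)\ge\Delta/\pi-2$. Taking means,
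\begin{equation}\label{eq:nu}
\E\nu_*\ge h\Omega/\pi-2.
\end{equation}

\emph{Step 3: averaging.} The function $\nu_*$ depends only on the differences $\phi_k-\phi_1$, $k\geq 2$, and their frequencies $\lambda_k-\lambda_1$ are rationally independent. The Kronecker--Weyl equidistribution theorem states that, along a line with rationally independent frequencies, the time average of a continuous function on a torus converges to its mean. A non-negative lower semicontinuous function is an increasing limit of continuous ones, so
\[
\liminf_{T\to\infty}\frac1T\int_0^T\nu_*(\mu+t\lambda)\,dt\ge\E\nu_* .
\]
The integrand is at most the number of zeros of $m$ in $(t,t+h)$, so the integral is at most $hN(T+h)$. Combining this with \eqref{eq:nu} yields $\liminf_{T\to\infty}N(T)/T\ge\Omega/\pi-2/h$, and we let $h\to\infty$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:zero}}
Suppose that $q>q_0$. Define $\tau_k$ and $L$ using the nonzero eigenvalues only, and let $F$ be the product in \eqref{eq:prod}. The Cayley--Hamilton argument now gives $A^{q_0}F=0$, so the sum in \eqref{eq:sum} is a polynomial $P(t)=p^\top e^{-At}Fb$ of degree less than $q_0$.

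If $s\ge1$ and $m$ has no zero in $[s,s+L+1]$, then $|m|\le|P|$ on $[s,s+1]$. By Section~\ref{sub:con}, $y\mapsto\max_{0\le t\le1}|y^\top e^{-At}b|$ is a norm on $\R^n$. Taking $y=e^{-A^\top s}p$, we find that
\begin{equation}\label{eq:growth}
|e^{-A^\top s}p|\le Cs^{q_0-1},
\end{equation}
with $C$ independent of $s$. Controllability implies that each eigenvalue has a single Jordan block. So there are a real $\omega$ and $w\in\C^n$ such that $v:=(A-i\omega I)^{q-1}w\ne0$ and $Av=i\omega v$. If $p^\top v\ne0$ then $|p^\top e^{-As}w|$ is asymptotic to $|p^\top v|s^{q-1}/(q-1)!$, and \eqref{eq:growth} fails for all large $s$. Thus, $[s,s+L+1]$ contains a zero for all large $s$, and \eqref{eq:goal} holds with $c=1/(L+1)$.

Suppose that $q\le q_0$. Then every switching function is $O(t^{q_0-1})$ on $[1,\infty)$, and by Section~\ref{sub:con} some vector $p_0$ gives $m(t)=t^{q_0-1}$. By linearity in $p$, every $p$ close to $p_0$ gives $m(t)\ge t^{q_0-1}/2$ for all $t\ge1$. Such an $m$ has finitely many zeros in $[0,1]$, being analytic, so $N(T)$ is bounded. \hfill$\blacksquare$

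\end{document}
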